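# Local module identification in dynamic networks with correlated noise: the measurement radius for near-minimum variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for identifying a module under correlated noise give maximum likelihood estimates for the signals they select, but the discarded signals can carry most of the information. We determine how far from the module one has to measure to come within a factor $1+\varepsilon$ of the asymptotic Cramér–Rao bound of the fully measured network. The networks are stable and Gaussian, with strictly proper modules, known topology, known external signals and a known zero pattern of the noise spectrum.

Suppose that every node is excited with signal-to-noise ratio at least $\sigma$ and that the noise spectrum has condition number at most $\kappa$. Then it suffices to measure the nodes within $O(\xi\log(\xi/\varepsilon))$ steps in the noise correlation graph, together with their in-neighbors, where $\xi=\sqrt{\kappa(1+1/\sigma)}$. This radius depends neither on the size of the network nor on its dynamics. For arbitrary excitation the loss also decays exponentially, provided that all modules can be estimated within a constant factor of their bounds from neighborhoods of bounded size. The decay length is then of order $\gamma+\sqrt{\kappa\nu}$, where $\gamma$ is the condition number of the network and $\nu$ is the variance inflation due to confounding. For $\kappa,\gamma,\nu$ above fixed constants, both lengths are optimal in the worst case up to a universal factor. One linear correction of suitable initial local estimates achieves the guarantees.

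## I. Introduction

A dynamic network consists of node signals that are coupled by linear systems, called modules, and driven by disturbances and external signals. Often the topology is known and only one module is of interest. When the disturbances are mutually uncorrelated, the direct method of [1] estimates this module from a few nearby signals.

Van den Hof, Ramaswamy, Dankers and Bottegal [2] took up the case of correlated disturbances with two aims: minimum variance, and no measurements far from the target. Their method, developed further in [3], embeds the target in a multi-output predictor model with maximum likelihood properties.

Those properties refer to the selected signals. A disturbance that is correlated with the one at the target's output can be partly subtracted from it, once the modules around it have been estimated. Those estimates benefit in turn from their own neighbors. When the correlation graph is connected, this process can involve the whole network. In Example 1 below, the selection of [2] loses an arbitrarily large factor in variance. The two aims therefore conflict, and the question is at what rate one can be traded for the other.

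We determine this rate, up to a universal factor, for stable Gaussian networks with strictly proper modules.

- If all nodes are excited, the relative loss decays exponentially with the number of correlation steps included. The decay length depends only on the conditioning of the noise and the signal-to-noise ratio. Module orders, loop gains, stability margins and node degrees do not enter (Theorem 1).
- For arbitrary excitation, local estimability of all modules within a constant factor implies local estimability within a factor $1+\varepsilon$. The network dynamics now contribute an additive term to the decay length (Theorem 2).
- Starting from suitable local estimates, a correction by residual correlations achieves both guarantees without a noise model (Theorem 3).
- In the worst case, neither decay length can be improved by more than a universal factor (Theorem 4).

Section II gives the setup and Section III reviews earlier work. Section IV introduces the variance bounds and Section V the estimator. The results are stated in Section VI. Section VII contains the two examples that prove optimality, and Section VIII concludes. The remaining proofs are in the appendices.

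## II. Network and identification setup

We consider $L$ node signals satisfying

$$w=G(q,\theta)w+r+v, \tag{1}$$

where $q^{-1}$ is the unit delay. Write $A=I-G$ and $T=A^{-1}$. The following assumptions hold throughout.

- $G$ is rational, stable and strictly proper, with zero diagonal, and $T$ is stable. The in-neighbors of every node are known.
- Row $a$ of $G$ has its own finite-dimensional parameter $\theta_a$, which is empty if the row is known. Near the true value, the coefficients are smooth in $\theta_a$ and the denominators are stable. The derivative of $\theta\mapsto G$ is injective.
- $v$ is stationary, zero-mean and Gaussian, with rational spectral density $\Phi(\omega)>0$. An undirected *correlation graph* is given. We write $a\sim b$ if $a=b$ or if $a,b$ are adjacent in it. It is known that $\Phi_{ab}=0$ for $a\not\sim b$. All other entries are unknown.
- $r$ is a recorded, stationary, zero-mean Gaussian signal, independent of $v$. Its rational spectral density $\Phi_r$ is known. It is positive definite on the excited nodes and zero elsewhere. There may be no excited nodes.

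An entry of $G$ or $\Phi$ that the model allows may have true value zero.

We abbreviate $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$ to $\int$. For a matrix function $X$, let $\|X\|^2=\int\operatorname{tr}XX^*$, and let $\|X\|_\infty$ be the supremum of its spectral norm. After a common scaling of all signals, choose $\kappa$ and $\gamma$ such that

$$I\le\Phi(\omega)\le\kappa I\quad\text{for all }\omega,\qquad \|A\|_\infty\|T\|_\infty\le\gamma. \tag{2}$$

The ball $\mathcal B(a,n)$ consists of the nodes within $n$ steps of $a$. A step follows a correlation edge, or a module in either direction.

The target is $G_{ji}$, and we estimate the whole vector $\theta_j$. The data are $r$ and the signals $w_{\mathcal S}$ of a set $\mathcal S$ of nodes.

## III. Available results

- The local direct method [2], [3] is consistent and has maximum likelihood properties for its predictor model. Consistent identification of subnetworks is treated in [4], and variance bounds for full networks in [5]. These works do not bound the ratio of local to full-network variance.
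- That correlated outputs reduce variance goes back to Zellner [6]. The gain is quantified for single-input multi-output systems in [7]. The effect of additional predictor inputs is studied in [8].
- For undirected Gaussian graphical models, Meng et al. [9] prove that the variance of neighborhood estimators decreases with the radius, and observe numerically that two steps nearly close the gap. Influence functions of half-trek estimators in static models with correlated errors are derived in [10].
- Inverses of well-conditioned banded matrices decay exponentially [11], as do sensitivities in graph-structured optimization [12].

The last results do not apply directly here. The information operator of (1) is not banded, and its condition number depends on the dynamics and the parametrization. We use the exponential weights of Combes and Thomas [13], and show that strict properness keeps these weights from acting on the dynamics. A second difficulty is that a truncated efficient estimator is biased, and this bias must be removed exactly using local data.

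## IV. Concepts and notation

All filters have real impulse responses and may be noncausal. The matrix $[X]_\sim$ keeps the entries of $X$ with $a\sim b$ and sets the others to zero. We put $[X]_{\not\sim}=X-[X]_\sim$.

A *direction* is a pair $p=(x,\Xi)$. The vector $x=(x_a)$ perturbs $\theta$, and $\Delta=\Delta(x)$ is the corresponding derivative of $G$. The square-integrable Hermitian function $\Xi=[\Xi]_\sim$ perturbs $\Phi$.

Let $\Sigma$ be the spectral density of $(w_{\mathcal S},r)$, with absent components of $r$ omitted, and let $\dot\Sigma$ be its derivative along $p$. The asymptotic Fisher information per sample is $\mathcal I_{\mathcal S}(p)=\frac12\int\operatorname{tr}(\Sigma^{-1}\dot\Sigma)^2$ [14].

**Definition 1.** The Cramér–Rao bound $P_a(\mathcal S)$ for $\theta_a$ is given by

$$c^\top P_a(\mathcal S)c=\sup_p\frac{(c^\top x_a)^2}{\mathcal I_{\mathcal S}(p)},$$

which may be infinite. When all nodes are measured we write $P_a$.

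For filtered versions $y,y'$ of $(v,r)$, the expression $y^\top Xy'$ stands for the time average of $y(t)^\top X(q)y'(t)$. Every sum of such expressions reduces to a *kernel*

$$K=\tfrac12v^\top\Psi v+v^\top\Gamma r+\tfrac12r^\top\Lambda r,$$

with $\Psi$ and $\Lambda$ Hermitian. The kernels with square-integrable filters form a real Hilbert space $\mathcal H$ with norm

$$\|K\|_{\mathcal H}^2=\tfrac12\|\Phi^{1/2}\Psi\Phi^{1/2}\|^2+\|\Phi^{1/2}\Gamma\Phi_r^{1/2}\|^2+\tfrac12\|\Phi_r^{1/2}\Lambda\Phi_r^{1/2}\|^2. \tag{3}$$

Let $Q_N(K)$ be the average over $N$ samples minus its mean. For filters with exponentially decaying impulse responses, the variables $\sqrt N Q_N(K)$ are jointly asymptotically normal with covariances $\langle K,K'\rangle$ [15]. Symmetrizing and using the triangle inequality gives

$$\|y^\top Xy'\|_{\mathcal H}^2\le2\|\Phi_y^{1/2}X\Phi_{y'}^{1/2}\|^2. \tag{4}$$

The kernels that can be written in terms of $(w_{\mathcal S},r)$ form a closed subspace $\mathcal H_{\mathcal S}$.

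Inside a kernel, regard $v$ as the function $Aw-r$ of the data, with $A$ fixed. Along $p$, its spectrum has derivative $\Delta T\Phi+\Phi T^*\Delta^*+\Xi$, and its cross-spectrum with $r$ has derivative $\Delta T\Phi_r$. The mean of $K$ therefore has derivative $\langle K,S(p)\rangle$, where

$$S(p)=v^\top\Phi^{-1}\Delta w+\tfrac12v^\top\Phi^{-1}\Xi\Phi^{-1}v$$

is the score. The full information form $\mathcal I(p,p')=\langle S(p),S(p')\rangle$ equals

$$\int\operatorname{tr}\Big(\Phi^{-1}\Delta\Phi_w\Delta'^*+\Phi^{-1}\Delta T\Xi'+\Phi^{-1}\Delta'T\Xi+\tfrac12\Phi^{-1}\Xi\Phi^{-1}\Xi'\Big), \tag{5}$$

where $\Phi_w=T(\Phi+\Phi_r)T^*$. The expansion also produces $\int\operatorname{tr}(\Delta T\Delta'T)$, which vanishes because its integrand is stable and strictly proper.

Write $\mathcal I(p)=\mathcal I(p,p)$, and define $J_0$ and $J$ by

$$x^\top J_0x=\mathcal I((x,0))=\|\Phi^{-1/2}\Delta\Phi_w^{1/2}\|^2,\qquad x^\top Jx=\inf_\Xi\mathcal I((x,\Xi)).$$

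These are the information matrices for known and for unknown $\Phi$. Our assumptions give $J_0>0$.

**Definition 2.** The *confounding factor* is at most $\nu\ge1$ if $J\ge J_0/\nu$.

In that case $P_a$ is a diagonal block of $J^{-1}$. Call $K$ *unbiased for* $c^\top\theta_a$ if $\langle K,S(p)\rangle=c^\top x_a$ for all $p$. The next lemma is the usual geometry of efficiency bounds [16].

**Lemma 1.** Let $J\ge J_0/\nu$, fix $j$ and $c$, and put $V=c^\top P_jc$.

1. The bound $c^\top P_j(\mathcal S)c$ is the minimum of $\|K\|_{\mathcal H}^2$ over unbiased $K\in\mathcal H_{\mathcal S}$. It is infinite if there is no such kernel.
2. There is a direction $p_\star$ whose score $K_\star=S(p_\star)$ is unbiased. Every unbiased $K$ satisfies

$$\|K\|_{\mathcal H}^2=V+\|K-K_\star\|_{\mathcal H}^2. \tag{6}$$

**Proof.** The score of $(w_{\mathcal S},r)$ lies in $\mathcal H_{\mathcal S}$ and gives the same derivatives of means on that space as $S(p)$. It is thus the projection of $S(p)$, and its squared norm is $\mathcal I_{\mathcal S}(p)$. Part 1 follows from the Riesz representation theorem.

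Put $|\Xi|_\Phi=\|\Phi^{-1/2}\Xi\Phi^{-1/2}\|$. Since $\|S((0,\Xi))\|_{\mathcal H}^2=\frac12|\Xi|_\Phi^2$, the triangle inequality gives

$$x^\top J_0x\le\nu\mathcal I(p),\qquad |\Xi|_\Phi^2\le8\nu\mathcal I(p). \tag{7}$$

So $\mathcal I$ is coercive, and $p_\star$ exists. For unbiased $K$, the difference $K-K_\star$ is orthogonal to all scores, including $K_\star$. With Part 1 this proves (6). □

We call an estimate of $\theta_a$ from $(w_{\mathcal S},r)$ *regular* if each component of its error is $Q_N(K)+o_p(N^{-1/2})$, for an unbiased $K\in\mathcal H_{\mathcal S}$ with exponentially decaying filters. This is the standard expansion of prediction error and instrumental variable estimates [17]. By Lemma 1, the asymptotic covariance of a regular estimate is at least $P_a(\mathcal S)$.

## V. Algorithm for variance reduction

Choose a set $\mathcal Y$ of outputs containing $j$. As in the full input case of [2], we measure their in-neighbors too. Let $\mathcal D$ consist of $\mathcal Y$ and these in-neighbors. Let $\mathcal Y^\circ$ consist of the nodes $a$ for which every $b\sim a$ lies in $\mathcal Y$. The sample version of $R_{yy'}(\tau)=\mathbb E\,y(t)y'(t-\tau)^\top$ is denoted by $\hat R_{yy'}(\tau)$.

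**Algorithm** (maximal lag $\ell$, regularization $\alpha>0$).

1. From initial estimates $\tilde\theta_a$, $a\in\mathcal Y$, compute the residuals $\tilde v_a=w_a-\sum_bG_{ab}(q,\tilde\theta_a)w_b-r_a$.
2. Collect the following statistics, for $|\tau|\le\ell$, in a vector $m_N$:
   - (a) $\hat R_{\tilde v_a\tilde v_b}(\tau)$ for $a,b\in\mathcal Y$ with $a\not\sim b$;
   - (b) $\hat R_{\tilde v_ar}(\tau)$ for $a\in\mathcal Y$, and $\hat R_{rr}(\tau)-R_{rr}(\tau)$.
3. If all nodes are excited, put $\bar r=\Phi_r^{-1}r$ and $\hat T_{lb}(s)=\hat R_{w_l\bar r_b}(s)$. For every $l\in\mathcal D$, append:
   - (c) $\hat T_{lb}(\tau)$ for all $b$ and $-\ell\le\tau<0$;
   - (d) for $a\in\mathcal Y^\circ$ and $|\tau|\le\ell$, the difference
   $$\hat R_{w_l\tilde v_a}(\tau)-\sum_{b\sim a}\ \sum_{|s|\le(\log N)^2}\hat T_{lb}(s)\hat R_{\tilde v_b\tilde v_a}(\tau-s).$$
4. Estimate the asymptotic covariance $\Omega$ of $\sqrt N(\tilde\theta_j-\theta_j,m_N)$ as in Appendix D, and return
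$$\hat\theta_j=\tilde\theta_j-\hat\Omega_{12}(\hat\Omega_{22}+\alpha I)^{-1}m_N.$$

Each entry of $m_N$ estimates a quantity that is known to be zero. Step 4 is the linear correction familiar from the generalized method of moments [18]. Statistic (d) lets $w_l$ act as an instrument even when it is confounded through unmeasured parts of the network, because the confounding is reconstructed from the response to $r$.

## VI. Main results

The letter $C$ denotes universal constants.

**Theorem 1 (all nodes excited).** Suppose that $\Phi_r\ge\sigma\Phi$ at all frequencies, with $\sigma>0$, and put

$$\xi=\sqrt{\kappa(1+1/\sigma)}.$$

Let $\mathcal Y$ be the set of nodes within $n\ge1$ steps of $j$ in the correlation graph, and let $\mathcal D$ consist of $\mathcal Y$ and its in-neighbors. Then

$$P_j(\mathcal D)\le\big(1+C\xi^8e^{-n/(30\xi)}\big)P_j. \tag{8}$$

**Proof.** See Appendix B.

Thus $n\ge30\xi\log(C\xi^8/\varepsilon)$ gives a factor $1+\varepsilon$. If modules and correlations follow a square lattice, $O(\xi^2\log^2(\xi/\varepsilon))$ sensors suffice. This holds however large the lattice is, and however close the network is to instability.

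**Theorem 2 (arbitrary excitation).** Suppose that $J\ge J_0/\nu$, and put

$$\xi=\gamma+\sqrt{\kappa\nu}.$$

Suppose that there are $m,D,\mu\ge1$ such that every node $a$ satisfies

$$|\mathcal B(a,m)|\le D,\qquad P_a(\mathcal B(a,m))\le\mu P_a. \tag{9}$$

Then, for every $j$ and $n\ge0$,

$$P_j(\mathcal B(j,n+m))\le\big(1+CD\mu\,\xi^{18}e^{-n/(30\xi)}\big)P_j. \tag{10}$$

**Proof.** See Appendix C.

Condition (9) can be verified with any regular local method, direct or indirect, and different nodes may use different methods. Their inefficiency $\mu$ enters the required radius only through $\log\mu$.

**Theorem 3 (attainment).** Run the algorithm in either of the following settings.

1. In the setting of Theorem 1, start from any regular estimates computed from $(w_{\mathcal D},r)$.
2. In the setting of Theorem 2, take $\mathcal Y=\mathcal B(j,n)$. Start from regular estimates $\tilde\theta_a$, computed from $(w_{\mathcal B(a,m)},r)$, with asymptotic covariances at most $\mu P_a$.

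Then $\hat\theta_j$ is regular. For $\ell$ large enough and then $\alpha$ small enough, its asymptotic covariance is at most the right side of (8) or (10), respectively, with $2C$ in place of $C$.

**Proof.** See Appendix D.

**Theorem 4 (optimality).** Let $\kappa\ge225$.

1. For every $\sigma>0$ there is $c_0=c_0(\kappa,\sigma)>0$ with the following property. For each $n\ge2$, some network satisfying the assumptions of Theorem 1 has a scalar $\theta_j$ with
$$P_j(\mathcal B(j,n))\ge\big(1+c_0e^{-108n/\xi}\big)P_j. \tag{11}$$
2. For $\gamma\ge3$ and $\nu\ge2$, the same holds with the assumptions and the $\xi$ of Theorem 2. Here $m=2$, $D=26$, $\mu=\kappa\nu\gamma$ and $c_0=c_0(\kappa,\gamma,\nu)>0$.

**Proof.** See Section VII.

For these classes, the worst-case radius needed for a factor $1+\varepsilon$ is therefore $\Theta(\xi\log(1/\varepsilon))$ as $\varepsilon\to0$, with universal constants.

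Both upper bounds rest on a decay estimate that involves no bound on the dynamics. Let $\Delta_\star,\Xi_\star$ belong to $p_\star$, and write

$$K_\star=v^\top Z_\star w+\tfrac12v^\top Y_\star v,\qquad Z_\star=\Phi^{-1}\Delta_\star,\quad Y_\star=\Phi^{-1}\Xi_\star\Phi^{-1}.$$

**Proposition 1.** Let $J\ge J_0/\nu$. Let $d$ be an integer-valued function on the nodes, with $d(j)=0$ and $|d(a)-d(b)|\le1$ whenever $a\sim b$. Put $U=\operatorname{diag}(e^{\eta d(a)})$, where $0\le\eta\le1/(60\sqrt{\kappa\nu})$. Then

$$\|U^2\Delta_\star\Phi_w^{1/2}\|^2\le2\kappa\nu V,\qquad\|U^2Z_\star\Phi_w^{1/2}\|^2\le8\nu V,\qquad\|UY_\star U\|^2\le256\nu V.$$

**Proof.** See Appendix A.

**Remark 1.** The bounds are uniform over networks, but they concern the limit $N\to\infty$. The lag, regularization and record length needed in Theorem 3 may depend on the network. The numerical constants have not been optimized.

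## VII. Examples

In both examples we shift each node signal by a fixed number of samples, so that all matrices become constant. This is a diagonal unitary transformation at each frequency, which preserves zero patterns, norms and information. We omit the common scaling in (2), since it does not change any variance bound.

**Example 1 (the length $\sqrt{\kappa\nu}$).** There are nodes $u_k,y_k$ for $0\le k\le M$, where $M=2n+1$. The only modules are $\theta_kq^{-1}$ from $u_k$ to $y_k$, with true values $1/3$. Hence $\|A\|_\infty\|T\|_\infty<2$. The target is $\theta_0$, and $\Phi_r=sI$.

After the shift, let

$$v_{u_k}=e_k,\qquad v_{y_k}=e_{k-1}-e_{k+1}+\rho e'_k,\qquad\rho=9/\sqrt\kappa.$$

The $e_k,e'_k$ are independent unit white noises, except that $e_{-1}=e_{M+1}=0$. The correlation edges are $u_k\sim y_k$, $u_k\sim y_{k\pm1}$ and $y_k\sim y_{k+2}$. With $(Ee)_k=e_{k-1}-e_{k+1}$, we have $\Phi=HH^\top$, where

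$$H=\begin{bmatrix}I&0\\E&\rho I\end{bmatrix},\qquad H^{-1}=\begin{bmatrix}I&0\\-E/\rho&I/\rho\end{bmatrix}.$$

These matrices have norms at most $3$ and $3/\rho$. Thus $\Phi\le9I$, and its condition number is at most $\kappa$.

*The information.* The disturbances split into two independent groups, $\{u_{\rm even},y_{\rm odd}\}$ and $\{u_{\rm odd},y_{\rm even}\}$. Entries of $\Xi$ within a group have scores orthogonal to those of the modules and of the other entries, so they vanish in $p_\star$. The remaining entries are $\varphi_k=\Xi_{y_ku_k}$. For fixed $x$, the same strictly convex quadratic with real coefficients is minimized at every frequency. The optimal $\varphi_k$ are therefore real constants.

Put $X=\operatorname{diag}(x_k)$ and $F=\operatorname{diag}(\varphi_k)$. Since $\Delta T=\Delta$,

$$H^{-1}(\Delta\Phi+\Phi\Delta^\top+\Xi)H^{-\top}=\begin{bmatrix}0&(X+F)/\rho\\(X+F)/\rho&-(EF+FE^\top)/\rho^2\end{bmatrix}.$$

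Adding the contribution of $r$ gives

$$\rho^2\mathcal I(p)=\sum_{k=0}^M\big[(x_k+\varphi_k)^2+sx_k^2\big]+\rho^{-2}\sum_{k=0}^{M-1}(\varphi_k-\varphi_{k+1})^2. \tag{12}$$

Hence $J_0=(1+s)\rho^{-2}I$ and $J\ge s\rho^{-2}I$. The confounding factor is at most $\nu_0=1+1/s$, and

$$\rho^2/(1+s)\le P_{y_k}\le\rho^2/s.$$

The local kernel $v_{y_k}r_{u_k}/s$ is unbiased for $\theta_k$ and has squared norm at most $3/s$. All degrees are at most five. So (9) holds with $m=2$, $D=26$ and any $\mu\ge3\nu_0/\rho^2$.

*The tail of $K_\star$.* The direction $p_\star$ minimizes $\frac12\mathcal I(p)-x_0$, and has $x_0=V$. Its stationarity equations include

$$x_k=-\frac{\varphi_k}{1+s}\quad(k\ge1),\qquad\rho^2(x_k+\varphi_k)=\varphi_{k+1}+\varphi_{k-1}-2\varphi_k\quad(k\ge0),$$

where $\varphi_{-1}=\varphi_0$ and $\varphi_{M+1}=\varphi_M$. Define $\chi>0$ by $2\cosh\chi-2=\rho^2/\nu_0$, so that $\chi\le9/\sqrt{\kappa\nu_0}$. Then

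$$\varphi_k=\varphi_0\,\frac{\cosh((M+\frac12-k)\chi)}{\cosh((M+\frac12)\chi)}.$$

The fraction lies in $[e^{-k\chi},1]$. The equation at $k=0$ gives $V\le(1+\rho^{-2})|\varphi_0|$. Consequently $|x_M|\ge c_1e^{-M\chi}$, with $c_1>0$ depending only on $\rho$ and $s$.

The node $y_M$ lies outside $\mathcal B(y_0,n)$, and $v_{y_M}$ enters no other node signal. A kernel in $\mathcal H_{\mathcal B(y_0,n)}$ therefore has no term $v_{y_M}r_{u_M}$. In $K_\star$ this term has coefficient $x_M/\rho^2$. By (3) and (6),

$$\frac{P_{y_0}(\mathcal B(y_0,n))}{P_{y_0}}-1\ge c_2\,e^{-36n/\sqrt{\kappa\nu_0}}, \tag{13}$$

with $c_2>0$ depending only on $\rho$ and $s$.

**Remark 2.** For this correlation graph, Algorithm A of [2] selects only $u_0$ and $y_0$. On these signals, the direction $x_0=1$, $\varphi_0=-1$ has information $s/(1+\rho^2)$. Their bound is therefore at least $(1+\rho^2)/s$, whereas $P_{y_0}\le\rho^2/s$. The selection loses a factor greater than $\kappa/81$.

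**Example 2 (the length $\gamma$).** Let $M=n\ge2$ and $r=0$, and consider the cascade

$$o_0\to\cdots\to o_M\to u_M\to\cdots\to u_1\to j.$$

The modules between the $o_k$ are known and equal $\frac12q^{-1}$. Those between the $u_k$ are known and equal $\lambda q^{-1}$, where $\lambda=(\gamma-1)/(\gamma+1)\ge\frac12$. The module from $o_M$ to $u_M$ is $\beta q^{-1}$, with unknown $\beta$ of true value $0$. The target is $\theta_jq^{-1}$, with true value $\frac12$. Since $\|G\|_\infty\le\lambda$, the bound $\gamma$ in (2) holds.

After the shift, let the $v_{u_k}$, the $e_k$ and $e'$ be independent unit white noises. With $e_{-1}=0$, put

$$v_{o_k}=e_k-\tfrac12e_{k-1},\qquad v_j=e'+\sum_{k=0}^M2^{-k}e_k.$$

Then $w_{o_k}=e_k$. The correlation edges are $o_k\sim o_{k+1}$ and $j\sim o_0$. The map from the white noises to $v$ has norm at most $3$, and its inverse has norm at most $5$. So $\Phi$ has condition number at most $225$. The combined graph is a ring, in which $o_M$ is at distance $n+1$ from $j$.

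The scores of $\theta_j$ and $\beta$ are $e'w_{u_1}$ and $v_{u_M}e_M$, which are orthogonal. Both change sign when all $v_{u_k}$ do, while the noise scores are unchanged. Hence $J=J_0$, and

$$K_\star=Ve'w_{u_1},\qquad V=1/\operatorname{Var}(w_{u_1})\ge1-\lambda^2.$$

The kernels $v_jv_{u_1}$ and $v_{u_M}v_{o_M}$ are unbiased for $\theta_j$ and $\beta$, with squared norms at most $7/3$ and $5/4$. The full-network bound for $\beta$ is $1$. Thus (9) holds with $m=2$, $D=5$ and $\mu=2\gamma$.

Let $K=\frac12v^\top\Psi v\in\mathcal H_{\mathcal B(j,n)}$ be unbiased for $\theta_j$. No measured signal depends on $v_{o_M}$, so row and column $o_M$ of $\Psi$ vanish. Orthogonality to the score of $\beta$ requires

$$0=\int\big(\Psi_{u_Mo_M}+2^{-M}\Psi_{u_Mj}\big)=2^{-M}\int\Psi_{u_Mj}.$$

In $K_\star$, this entry equals $V\lambda^{M-1}$. Since $\Phi\ge I/25$ and $\log(1/\lambda)\le3/\gamma$, equations (3) and (6) give

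$$\frac{P_j(\mathcal B(j,n))}{P_j}-1\ge\frac{1-\lambda^2}{625}\,e^{-6n/\gamma}. \tag{14}$$

Here the distant disturbance $v_{u_M}$ is a useful source of excitation, but local data cannot establish that it is unconfounded.

**Proof of Theorem 4.** For Part 1, use Example 1 with $s=9\sigma$. Then $\Phi_r\ge\sigma\Phi$ and $\sqrt{\kappa\nu_0}\ge\xi/3$, so (13) gives (11).

For Part 2, suppose first that $\sqrt{\kappa\nu}\ge\gamma$. Use Example 1 with $s=1/(\nu-1)$, for which $\nu_0=\nu$ and $\sqrt{\kappa\nu_0}\ge\xi/2$. Otherwise $\gamma\ge\xi/2$, and (14) gives (11). □

## VIII. Conclusions

Under correlated noise, no fixed measurement radius guarantees the minimum variance of the full network. For the Gaussian, strictly proper networks of Theorems 1 and 2, the loss decays exponentially with the radius, and we have found the worst-case decay length up to a universal factor. With excitation at every node, this length is set by the noise and the signal-to-noise ratio alone. With arbitrary excitation, a term due to the dynamics is unavoidable. Direct feedthrough, non-Gaussian noise and finite-sample guarantees are not covered.

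## Appendix A. Proof of Proposition 1

For complex $z$, put $U_z=\operatorname{diag}(e^{zd(a)})$ and $X^{[z]}=U_zXU_z^{-1}$. If $X_{ab}=0$ whenever $|d(a)-d(b)|>1$, then

$$X^{[z]}=X+(\sinh z)X'+(\cosh z-1)X'', \tag{15}$$

where $X'_{ab}=(d(a)-d(b))X_{ab}$ and $X''_{ab}=(d(a)-d(b))^2X_{ab}$. Comparing power series gives

$$\sqrt\kappa\,|\sinh z|+\kappa\,|\cosh z-1|\le e^{\sqrt\kappa|z|}-1. \tag{16}$$

Write $W=\Phi^{-1}$.

**Lemma 2.**

1. If $|z|\le1/(3\sqrt\kappa)$, then $\|\Phi^{1/2}W^{[z]}\Phi^{1/2}\|_\infty\le2$.
2. If $|z|\le1/(6\sqrt\kappa)$ and $\Xi=[\Xi]_\sim$, then $|\Xi^{[z]}|_\Phi\le2|\Xi|_\Phi$.

**Proof.** Fix a frequency and a unit vector $y$. For real $t$, the matrix $U_{\mathrm it}$ is unitary. Hence $g(t)=y^*\Phi^{[\mathrm it]}y$ takes values in $[1,\kappa]$. By (15), $g(t)=g_0+g_1\cos(t-t_0)$ with $0\le g_1\le g_0$ and $2g_1\le\kappa$. It follows that

$$\dot g^2\le2g_1g\le\kappa g^2,\qquad|\ddot g|\le\kappa g.$$

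Evaluating at $t=0$, and integrating the first inequality, gives

$$\|W^{1/2}\Phi'W^{1/2}\|_\infty\le\sqrt\kappa,\qquad\|W^{1/2}\Phi''W^{1/2}\|_\infty\le\kappa,\qquad\Phi^{[\mathrm it]}\ge e^{-\sqrt\kappa|t|}\Phi.$$

For $|z|\le1/(3\sqrt\kappa)$, equations (15) and (16) now give

$$\|W^{1/2}\Phi^{[z]}W^{1/2}-I\|_\infty\le e^{1/3}-1<\tfrac12.$$

Inversion proves Part 1.

By unitary invariance,

$$|\Xi^{[\mathrm it]}|_\Phi=\big\|(\Phi^{[-\mathrm it]})^{-1/2}\,\Xi\,(\Phi^{[-\mathrm it]})^{-1/2}\big\|\le e^{\sqrt\kappa|t|}|\Xi|_\Phi.$$

Take $t=1/\sqrt\kappa$ in the identity $\Xi^{[\mathrm it]}-\Xi^{[-\mathrm it]}=2\mathrm i(\sin t)\Xi'$. This yields

$$|\Xi'|_\Phi\le\frac{e}{\sin1}\sqrt\kappa\,|\Xi|_\Phi\le4\sqrt\kappa\,|\Xi|_\Phi.$$

Also $|\Xi''|_\Phi\le\|\Xi\|\le\kappa|\Xi|_\Phi$. Part 2 follows from (15) and (16), since $1+4(e^{1/6}-1)<2$. □

For a direction $p$ and real $z$, let $p_z$ be the direction with components $U_z^2\Delta$ and $U_z\Xi U_z$. It is admissible because the rows of $G$ have separate parameters. Put $f(z)=\mathcal I(p_{-z},p_z)$. By (5) and cyclicity of the trace,

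$$f(z)=\int\operatorname{tr}\Big(W^{[2z]}\Delta\Phi_w\Delta^*+W^{[2z]}\Delta T\Xi^{[z]}+W^{[-2z]}\Delta T\Xi^{[-z]}+\tfrac12W^{[z]}\Xi W^{[-z]}\Xi\Big).$$

The weights act on $W$ and $\Xi$ only, and never on $T$ or $\Phi_w$.

This formula extends $f$ to an entire function, which is even because $\mathcal I$ is symmetric. For $|z|\le z_0=1/(6\sqrt\kappa)$, Lemma 2, the Cauchy–Schwarz inequality and (7) give

$$|f(z)|\le2x^\top J_0x+8(x^\top J_0x)^{1/2}|\Xi|_\Phi+2|\Xi|_\Phi^2\le41\nu\mathcal I(p).$$

The function $f-f(0)$ vanishes to second order at the origin, and $f(0)=\mathcal I(p)$. By the Schwarz lemma,

$$|f(\eta)-\mathcal I(p)|\le42\nu(\eta/z_0)^2\mathcal I(p)\le\tfrac12\mathcal I(p).$$

Apply this to $p=(p_\star)_\eta$. Since $d(j)=0$, the weights leave $x_j$ unchanged. Unbiasedness of $K_\star$ then gives

$$f(\eta)=\mathcal I\big(p_\star,(p_\star)_{2\eta}\big)=\mathcal I(p_\star)=V.$$

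Hence $\mathcal I(p)\le2V$, and (7) yields

$$\|W^{1/2}U^2\Delta_\star\Phi_w^{1/2}\|^2\le2\nu V,\qquad|U\Xi_\star U|_\Phi^2\le16\nu V.$$

The three claims follow from (2), Lemma 2 and the identities

$$U^2Z_\star=W^{[2\eta]}U^2\Delta_\star,\qquad UY_\star U=W^{[\eta]}(U\Xi_\star U)W^{[-\eta]}.\qquad\square$$

## Appendix B. Proof of Theorem 1

Let $\mathcal M$ be the closed span of the following kernels:

- (a) $\frac12v^\top\Psi v$, with $\Psi=[\Psi]_{\not\sim}$ supported on $\mathcal Y\times\mathcal Y$;
- (b) $v^\top\Gamma r$, with nonzero rows only in $\mathcal Y$, and $\frac12r^\top\Lambda r$;
- (c) $\bar r^\top Xw$, with $X$ strictly causal and nonzero columns only in $\mathcal D$;
- (d) $v^\top Zw-\bar r^\top\Phi Zw-v^\top[ZT]_\sim v$, with $Z$ supported on $\mathcal Y^\circ\times\mathcal D$.

Types (c) and (d) are included only when all nodes are excited. Every disturbance that occurs belongs to a node in $\mathcal Y$, so $\mathcal M\subset\mathcal H_{\mathcal D}$. Fix $c$ as in Lemma 1.

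**Lemma 3.** For $K\in\mathcal M$ there is a vector $h$, with $h_a=0$ for $a\notin\mathcal Y$, such that

$$c^\top x_j-\langle K,S(p)\rangle=h^\top x\quad\text{for all }p.$$

It satisfies $h^\top J_0^{-1}h\le\|K-K_\star\|_{\mathcal H}^2$.

**Proof.** Let $p$ have $x_a=0$ for all $a\in\mathcal Y$. Along $p$, the signals $(Aw-r)_a$, $a\in\mathcal Y$, remain the true disturbances. The means of kernels (a) and (b) therefore do not change. The mean of (c) is $\int\operatorname{tr}XT=0$ in every model. The mean of (d) has derivative

$$\int\operatorname{tr}\big(Z\dot T\Phi+ZT\Xi-\Phi Z\dot T-[ZT]_\sim\Xi\big)=0.$$

This proves that $h$ exists. The inequality follows from $h^\top x=\langle K_\star-K,S((x,0))\rangle$ and the Cauchy–Schwarz inequality. □

The $v$-block of $K_\star$ is $\Psi_\star=Z_\star T+(Z_\star T)^*+Y_\star$. Unbiasedness gives $\int\operatorname{tr}\Psi_\star\Xi=0$ for every admissible $\Xi$, so

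$$[\Psi_\star]_\sim=0. \tag{17}$$

*Step 1: truncation.* Put $\nu=1+1/\sigma$. Then $\Phi_w\le\nu T\Phi_rT^*$. The middle term of (3) gives

$$\mathcal I(p)\ge\|\Phi^{-1/2}\Delta T\Phi_r^{1/2}\|^2\ge x^\top J_0x/\nu.$$

Proposition 1 thus applies with $\eta=1/(60\xi)$. Take for $d(a)$ the minimum of $n$ and the correlation distance from $j$ to $a$.

Let $\Pi$ be the coordinate projection onto $\{d\le n-1\}\subset\mathcal Y^\circ$. Put $\Pi^\perp=I-\Pi$ and $Z=\Pi\Phi^{-1}\Pi\Delta_\star$, and define

$$K=\big(v^\top Zw-\bar r^\top\Phi Zw-v^\top[ZT]_\sim v\big)+\bar r^\top\Pi\Delta_\star w+\tfrac12v^\top[\Pi Y_\star\Pi]_{\not\sim}v.$$

The three parts are of types (d), (c) and (a), so $K\in\mathcal M$. By (17), the same expression with $\Pi=I$ equals $K_\star$. With

$$E=Z_\star-Z=\Pi^\perp Z_\star+\Pi\Phi^{-1}\Pi^\perp\Delta_\star,$$

we obtain

$$K_\star-K=v^\top Ew-v^\top[ET]_\sim v-\bar r^\top(\Phi E-\Pi^\perp\Delta_\star)w+\tfrac12v^\top[Y_\star-\Pi Y_\star\Pi]_{\not\sim}v.$$

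By Proposition 1, each of

$$\|E\Phi_w^{1/2}\|^2,\qquad\|\Pi^\perp\Delta_\star\Phi_w^{1/2}\|^2,\qquad\|Y_\star-\Pi Y_\star\Pi\|^2$$

is at most $C\kappa\nu Ve^{-2\eta n}$. We also have $\|ET\|\le\|E\Phi_w^{1/2}\|$ and $\Phi_{\bar r}\le\nu\Phi^{-1}$. Deleting entries does not increase $\|\cdot\|$. Applying (4) to the four terms gives

$$\delta^2:=\|K_\star-K\|_{\mathcal H}^2\le C\kappa^3\nu^2Ve^{-2\eta n}.$$

*Step 2: removal of the bias.* Define $J_r$ by $x^\top J_rx=\|\Delta(x)T\Phi_r^{1/2}\|^2$. This matrix is block diagonal over the nodes, and $J_0\le\nu J_r$. Take $h$ from Lemma 3 and put

$$K'=v^\top\Delta(J_r^{-1}h)\,Tr.$$

Then $K'$ is of type (b), and $\langle K',S(p)\rangle=h^\top x$. Moreover,

$$\|K'\|_{\mathcal H}^2\le\kappa h^\top J_r^{-1}h\le\kappa\nu\delta^2.$$

The kernel $K+K'\in\mathcal M$ is unbiased. By (6),

$$\|K+K'\|_{\mathcal H}^2\le V+4\kappa\nu\delta^2\le\big(1+C\xi^8e^{-n/(30\xi)}\big)V.$$

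Since $c$ is arbitrary, Lemma 1 proves (8). □

## Appendix C. Proof of Theorem 2

*Step 1: truncation.* Let $\mathcal Y=\mathcal B(j,n)$, with coordinate projection $\Pi$. Take for $d(a)$ the minimum of $n+1$ and the distance from $j$ to $a$, now counting both modules and correlation edges. Put $\eta=1/(60\xi)$.

Formula (15) applies to $A$. Since

$$A'=\frac{A^{[\mathrm i\pi/2]}-A^{[-\mathrm i\pi/2]}}{2\mathrm i},\qquad A''=\frac{A-A^{[\mathrm i\pi]}}2,$$

both have supremum norm at most $\|A\|_\infty$. Hence $\|A^{[-\eta]}-A\|_\infty\le2\eta\|A\|_\infty$. As $2\eta\gamma\le1/30$, it follows that $\|T^{[-\eta]}\|_\infty\le2\|T\|_\infty$.

The matrix $\Delta_\star$ is supported on the modules, and $\Phi_w\ge TT^*$. Therefore

$$\|U\Delta_\star U\|\le e^\eta\|U^2\Delta_\star\|\le2\|A\|_\infty\|U^2\Delta_\star\Phi_w^{1/2}\|.$$

Now use $UZ_\star TU=W^{[\eta]}(U\Delta_\star U)T^{[-\eta]}$. Lemma 2 and Proposition 1 give

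$$\|U\Psi_\star U\|^2\le C\gamma^2\kappa\nu V.$$

By (17), the kernel $K=\frac12v^\top\Pi\Psi_\star\Pi v+v^\top\Pi Z_\star Tr$ belongs to $\mathcal M$. Equation (3) and Proposition 1 yield

$$\delta^2:=\|K-K_\star\|_{\mathcal H}^2\le C\gamma^2\kappa^3\nu Ve^{-2\eta n}. \tag{18}$$

*Step 2: removal of the bias.* Take $h$ from Lemma 3. By (9) and Lemma 1, each $a\in\mathcal Y$ has a kernel $K_a\in\mathcal H_{\mathcal B(a,m)}$ that is unbiased for $h_a^\top\theta_a$ and satisfies

$$\|K_a\|_{\mathcal H}^2\le\mu h_a^\top P_ah_a.$$

Delete its $\Lambda$-block. This preserves locality and unbiasedness and does not increase the norm. With $\bar w=Tv=w-Tr$, we can then write

$$K_a=\tfrac12\bar w^\top\Psi_a\bar w+\bar w^\top\Gamma_ar,$$

where $\Psi_a$ and $\Gamma_a$ have nonzero rows only in $\mathcal B(a,m)$.

Each row occurs for at most $D$ nodes $a$. Thus $\|\sum_a\Psi_a\|^2\le D\sum_a\|\Psi_a\|^2$, and likewise for $\Gamma_a\Phi_r^{1/2}$. The eigenvalues of $\Phi_{\bar w}$ lie between $\|A\|_\infty^{-2}$ and $\kappa\|T\|_\infty^2$, whose ratio is at most $\kappa\gamma^2$. Applying (3) in the coordinates $(\bar w,r)$ gives

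$$\Big\|\sum_aK_a\Big\|_{\mathcal H}^2\le D\kappa^2\gamma^4\mu\sum_ah_a^\top P_ah_a.$$

Define the block diagonal matrix $J_w$ by $x^\top J_wx=\|\Delta\Phi_w^{1/2}\|^2$. Then $J_w/\kappa\le J_0\le J_w$, so $J^{-1}\le\kappa\nu J_w^{-1}$. Taking diagonal blocks and using Lemma 3,

$$\sum_ah_a^\top P_ah_a\le\kappa\nu\,h^\top J_w^{-1}h\le\kappa\nu\,h^\top J_0^{-1}h\le\kappa\nu\delta^2.$$

The kernel $K+\sum_aK_a$ is unbiased and lies in $\mathcal H_{\mathcal B(j,n+m)}$. By (6) and (18), its squared norm is at most

$$\big(1+CD\mu\gamma^6\kappa^6\nu^2e^{-2\eta n}\big)V.$$

Since $\gamma^6\kappa^6\nu^2\le\xi^{18}$, this proves (10). □

## Appendix D. Proof of Theorem 3

*Step 1: expansion.* Fix $\ell$, and first compute $m_N$ with the true residuals. Statistics (a)–(c) are centered sample covariances, whose kernels have the corresponding types in Appendix B.

Consider a linear combination of statistics (d). At population level, and without truncating the sum over $s$, it equals

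$$\int\operatorname{tr}\big(Z\Phi_{wv}-Z\Phi_{w\bar r}[\Phi_{vv}]_\sim\big)$$

for a finite filter $Z$. This vanishes, because $\Phi_{wv}=T\Phi$ and $\Phi_{w\bar r}=T$. Its linearization is kernel (d).

The sample covariances involved have root mean square errors $O(N^{-1/2})$, uniformly over the lags used. This follows from the Gaussian fourth-moment formula and the exponential decay of all covariances. Products of two errors, and end effects, therefore contribute $O_p((\log N)^2/N)$ in total. The omitted tails of the linear terms are exponentially small in $(\log N)^2$.

Thus every linear combination of entries of $m_N$ equals $Q_N(K)+o_p(N^{-1/2})$, for a kernel $K\in\mathcal M$ with exponentially decaying filters. As $\ell$ increases, these kernels form nested subspaces whose union is dense in $\mathcal M$.

Next let $F(\theta';\theta,\Phi)$ be the population value of such a combination when the residuals use $\theta'$ and the data come from $(\theta,\Phi)$. We have $F(\theta;\theta,\Phi)=0$ in every model. The derivative of $F$ in its first argument, along $x$, is therefore $-\langle K,S((x,0))\rangle$.

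Expand the residuals to second order in $\tilde\theta-\theta=O_p(N^{-1/2})$. The covariance bounds above also apply to the differentiated residuals, and the second-order terms are $O_p(1/N)$ uniformly in the lag by the Cauchy–Schwarz inequality. The total remainder is again $o_p(N^{-1/2})$. Hence $c^\top\tilde\theta_j$ plus the combination is a regular estimate with kernel

$$K+\sum_{a\in\mathcal Y}h_a^\top\tilde K_a. \tag{19}$$

Here $h$ is given by Lemma 3, and $\tilde K_a$ is the vector of kernels of $\tilde\theta_a$. In particular, $\sqrt N(\tilde\theta_j-\theta_j,m_N)$ is asymptotically normal, with some covariance $\Omega$.

*Step 2: estimation of $\Omega$.* We use a bounded variant of the subseries method [19]. Split the record into $B=\lfloor\sqrt N\rfloor$ blocks of length $B$. Compute $\tilde\theta_j^{(k)}$ and $m^{(k)}$ from block $k$ alone, and put

$$z_k=\sqrt B\,(\tilde\theta_j^{(k)}-\tilde\theta_j,\ m^{(k)}).$$

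Replacing the full-record estimate $\tilde\theta_j$ by $\theta_j$ changes all $z_k$ by the same $o_p(1)$ vector. After this replacement they are identically distributed and converge in law to $\mathcal N(0,\Omega)$.

The data form a stable Gaussian ARMA process, which is strongly mixing [20]. For a fixed vector $u$, the covariances of $\cos(u^\top z_k)$ between nonadjacent blocks thus tend to zero uniformly. It follows that

$$-2\log\Big(\frac1B\sum_{k=1}^B\cos(u^\top z_k)\Big)\longrightarrow u^\top\Omega u$$

in probability. Polarization over the coordinate vectors and their pairwise sums defines a consistent $\hat\Omega$. The logarithms, and the inverse in Step 4 of the algorithm, exist with probability tending to one.

*Step 3: the variance.* The gain in Step 4 converges in probability, so $\hat\theta_j$ is regular. As $\alpha\to0$, its asymptotic covariance tends to $\Omega_{11}-\Omega_{12}\Omega_{22}^{+}\Omega_{21}$, where $+$ denotes the pseudoinverse. The quadratic form of this matrix at $c$ is the smallest squared norm of (19) available at lag $\ell$. Since (19) is continuous in $K$, this decreases as $\ell\to\infty$ to the infimum over $K\in\mathcal M$.

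In the first setting, Appendix B provides an unbiased element of $\mathcal M$ that satisfies the bound. For this element $h=0$, so the initial estimates drop out of (19).

In the second setting, apply Appendix C with $K_a=h_a^\top\tilde K_a$. Deleting the $\Lambda$-blocks amounts to adding an element of $\mathcal M$ that leaves $h$ unchanged. The kernel constructed there is thus of the form (19).

In both settings the limiting covariance matrix satisfies the stated bound with constant $C$. Since $P_j>0$, the bound with $2C$ holds for $\ell$ large enough and then $\alpha$ small enough. □
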